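# Evaluating an Error Bound for a Physics-Informed Neural Network Is Cheaper Than Solving the Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual-based error bounds for physics-informed neural networks involve a norm of the residual over the whole domain, whereas a computation sees finitely many points. The gap is usually closed by inspecting the weights, by assuming that the network is regular, or by solving the equation again. This paper shows that an arbitrary black-box network admits a rigorous randomized error bound, and that the bound can cost less than any solver. For ODE systems with $C^r$ data, $N$ queries recover the residual-based bound up to an additive term of optimal order $N^{-(r+1)}$, while randomized solvers are limited to $N^{-(r+1/2)}$. For PDEs, we convert $L^p$ stability estimates into finite-sample certificates, with constants independent of the dimension and the architecture. The tool is a new dimension-free extension theorem of Whitney type. For the free Schrödinger equation in dimension $d$, certification takes polynomially many queries, while computing a single value of the solution takes more than $2^{d-1}$.

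## 1 Introduction

Neural networks are now a common way to approximate solutions of differential equations. A physics-informed neural network (PINN) is trained to make the residual of the equation small. Its user, however, needs to know the error.

Liu, Huang and Protopapas [1] bound the error on linear dynamical systems by the largest residual. Their bound does not depend on the architecture or the training, and it tightens when the domain is subdivided. The difficulty lies in evaluating it. A steep network can jump from one exact trajectory to another between two sample points, so that every sampled residual is tiny and the error is large.

One can always compute an independent solution and compare. If that were the only method valid for every network, training would save nothing to a user who needs a guarantee. We therefore ask how many evaluations a rigorous error bound requires when nothing is known about the network, and whether this is fewer than solving requires.

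The paper makes three contributions.

1. **The optimal cost for ODE systems.** For linear and nonlinear systems with $C^r$ data, we give an explicit bound that is valid for every network. If the residual is at most $\varepsilon$, the bound is $O(\varepsilon+N^{-(r+1)})$ after $O(N)$ queries. This order is optimal and beats every randomized solver. The saving comes from the small residual: a small error alone cannot be certified at this cost.
2. **A dimension-free certificate for PDEs.** One additional sampled statistic turns the validation loss into a rigorous error bound, for equations of any order that have an $L^p$ stability estimate. No bound on the network is assumed. The proof rests on an extension theorem whose constants depend only on the order of smoothness.
3. **An exponential separation.** For the free Schrödinger equation, certifying a network takes exponentially fewer queries than solving the equation at one point.

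Section 2 defines the query model and Section 3 reviews related results. Section 4 states and proves the bounds, with the extension theorem proved in the appendices. Section 5 gives two examples, and Sections 6 and 7 discuss limitations and open questions.

## 2 Background

We write $u^*$ for the exact solution, $u$ for the network solution and $Ru$ for its residual. A *query* evaluates the network or the data of the equation at one point, together with derivatives up to a fixed order. Queries may be adaptive, and arithmetic is exact.

A *solver* queries the data and returns an approximation of $u^*$. A *certifier* queries both the data and the network and returns a number $\mathcal B\in[0,\infty]$. It is *sound at level $\delta$* if, for every admissible equation and **every** smooth function $u$, the error is at most $\mathcal B$ with probability at least $1-\delta$. Each statement specifies how the error is measured.

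The probability refers only to the certifier's samples, which are drawn after the network is fixed. A useful certifier must also return a small number when the network is good.

We use one elementary fact about sampling.

**Lemma 1.** Let $W,W_1,\dots,W_N$ be i.i.d. real random variables, let $M=\max_iW_i$ and let $\beta>0$. With probability at least $1-e^{-\beta N}$, we have $\Pr(W>M\mid M)\le\beta$.

**Proof.** We may assume $\beta<1$. Put $w_0=\inf\{w:\Pr(W>w)\le\beta\}$. Then $\Pr(W>w_0)\le\beta\le\Pr(W\ge w_0)$, and hence $\Pr(M<w_0)\le(1-\beta)^N$. ∎

## 3 Previous Work

The bounds of [1] were extended in [2] to certain nonlinear ODEs and first-order PDEs, with the residual evaluated on a grid.

Rigorous treatments of the sampling step generally use more information about the network. The estimates in [3, 4] involve its derivative norms or weights. The results in [5] assume a compact class of networks or use formal verification, and [6, 7] propagate bounds through the network. The validation bound in [8] assumes a known envelope for the residual. That fixed collocation points alone certify nothing is noted in [5, 9]. For backward SDEs, Bender and Steiner [10] give a posteriori estimates for general approximations through a time discretization.

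The cost of solving is well understood. With $C^r$ data and $N$ queries, deterministic ODE solvers have worst-case error of order $N^{-r}$. Randomized solvers cannot improve on $N^{-(r+1/2)}$, even for $u'=f$ [11, 12]. The exponent $r+1$ that we obtain for certification is that of *quantum* solvers [12]. Novak and Woźniakowski [13] study the verification of a proposed answer in information-based complexity. Here the candidate is an entire trajectory, which helps to prove its own accuracy. To our knowledge, the resulting separations are new.

Checking a black box by random consistency tests goes back to [14]. Multiscale tests and filters for the Lipschitz property appear in [15]. Replacing a function by a smooth one outside an exceptional set is the method of Whitney [16] and Calderón and Zygmund [17]. Whitney extension has dimension-free constants for $C^{1,1}$ [18], and Chang [19] obtained the constant $O(d^{5k/2})$ for $C^k$. Our extension theorem is dimension-free at every order. Its hypothesis differs from Whitney's: it concerns Gaussian neighborhoods of the points, and can be checked by sampling. Our lower bounds use the standard techniques of hidden bumps and matrix rank.

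## 4 Error Bound Proof and Methodology

### 4.1 Systems of First-Order ODEs

Consider $u'=F(t,u)$, $u(0)=u_0\in\mathbb R^n$, on $[0,1]$. Assume that $F$ is continuous and $\ell$-Lipschitz in $u$. Let $\Phi_{a,b}$ be the flow from time $a$ to time $b\ge a$, and let $\Gamma\le e^\ell$ be a common Lipschitz constant of these maps.

Assume also that a one-step method $\Psi$, using $O(1)$ queries per step, satisfies
$$|\Psi_{a,b}(y)-\Phi_{a,b}(y)|\le c(y)(b-a)^{r+1},$$
where $r>0$ and $c$ is known and locally bounded. Taylor's method has this property when $F$ has known $C^r$ bounds on bounded sets. This includes $u'+A(t)u=f(t)$ with $A,f\in C^r$.

For an interval $I=[a,b]$, define the computable quantity
$$V(I)=\frac{|u(b)-\Psi_{a,b}(u(a))|}{b-a}+c(u(a))(b-a)^r .$$
It satisfies $|u(b)-\Phi_{a,b}(u(a))|\le |I|\,V(I)$.

Fix $N\ge2$ and put $L=\lceil r^{-1}\log_2N\rceil$. The intervals of *level $i$* are the $N2^i$ equal subintervals of $[0,1]$. Let $V_0$ be the maximum of $V$ over all intervals of level $0$. For $1\le i\le L$, let $V_i$ be its maximum over $\lceil Ni^{-3}\ln(2^i/\delta)\rceil$ independent uniformly chosen intervals of level $i$. Return
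$$\mathcal B=\Gamma\Big(V_L+\frac2N\sum_{i=1}^L i^3V_{i-1}\Big).\tag{1}$$
This takes $O(N\ln(2/\delta))$ queries.

**Proposition 1.** Let $u:[0,1]\to\mathbb R^n$ be any function with $u(0)=u_0$.

a) With probability at least $1-\delta$, we have $|u(j/N)-u^*(j/N)|\le\mathcal B$ for all $0\le j\le N$.

b) If $u$ is $C^1$ and $|Ru|\le\varepsilon\le1$ on $[0,1]$, then for every choice of samples
$$\mathcal B\le e^{\ell/N}\Big(1+\frac{2L^4}{N}\Big)\Gamma\varepsilon+CN^{-(r+1)},$$
where $C$ does not depend on $u$, $N$ or $\delta$.

**Proof.** a) Call an interval $I$ of level $i$ *bad* if $V(I)>V_i$. No interval of level $0$ is bad. By Lemma 1 and a union bound, with probability at least $1-\delta$ the bad intervals of each level $1\le i\le L$ have total length at most $i^3/N$.

Start from level $0$, and bisect an interval whenever its level is below $L$ and neither half is bad. The resulting partition $\mathcal P$ contains no bad interval. A member of level $i-1<L$ has a bad half, so such members have total length at most $2i^3/N$. Therefore
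$$\sum_{I\in\mathcal P}|I|\,V(I)\le V_L+\frac2N\sum_{i=1}^Li^3V_{i-1}.$$

Let $t=j/N$, and let $0=t_0<\dots<t_s=t$ be the endpoints of $\mathcal P$ up to $t$. Telescoping gives
$$u(t)-u^*(t)=\sum_{h=1}^s\Big[\Phi_{t_h,t}\big(u(t_h)\big)-\Phi_{t_h,t}\big(\Phi_{t_{h-1},t_h}(u(t_{h-1}))\big)\Big].$$
The norm of this sum is at most $\Gamma\sum_{I\in\mathcal P}|I|V(I)\le\mathcal B$.

b) Gronwall's inequality gives $|u-u^*|\le e^\ell$. Hence $c(u(a))\le\bar c$, with $\bar c$ independent of $u$. It also gives $|u(b)-\Phi_{a,b}(u(a))|\le e^{\ell/N}\varepsilon(b-a)$ whenever $b-a\le1/N$. Thus
$$V_i\le e^{\ell/N}\varepsilon+2\bar c\,(N2^i)^{-r}.$$
Substitute this into Eq. 1, and use $2^{-Lr}\le1/N$ and $\sum_i i^32^{-ir}<\infty$. ∎

Any other time can be certified with $O(1)$ further queries. On the same event, for $I=[j/N,t]$ of length at most $1/N$, the error at $t$ is at most $e^{\ell/N}\mathcal B+|I|V(I)$.

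### 4.2 Optimality of the Bound

The lower bounds already hold for the scalar equation $u'=f(t)$, $u(0)=0$, with $f$ in the unit ball of $C^r[0,1]$ and $r\ge0$.

**Proposition 2.** Consider a certifier that makes at most $N$ queries and is sound at level $1/10$ for the error at $t=1$. There is $c>0$, depending only on $r$, for which the following hold.

a) On the exact input $f=u=0$, we have $\Pr(\mathcal B\ge cN^{-(r+1)})\ge4/5$. If the certifier is deterministic, then $\mathcal B\ge cN^{-r}$.

b) If the certifier queries only $f$ and $Ru$, then on the same input $\Pr(\mathcal B=\infty)\ge4/5$.

c) For every $A\ge1$ there is an admissible $f$ such that, for $u=0$,
$$\Pr\big(\mathcal B\ge A\|u-u^*\|_\infty+c_AN^{-(r+1/2)}\big)\ge1/2,$$
where $c_A>0$ depends only on $A$ and $r$.

**Proof.** Divide $[0,1]$ into $K$ equal cells. Put $\psi_j(t)=K^{-r}\psi(Kt-j+1)$, where $\psi\ge0$ is a fixed nonzero smooth bump supported in $(0,1)$. Scale $\psi$ so that $\sum_j\xi_j\psi_j$ is admissible whenever all $|\xi_j|\le1$. Each $\psi_j$ has integral $a=c_0K^{-(r+1)}$.

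a) Take $K=10N$. On the zero input, the interior of some cell $j$ is queried with probability at most $1/10$. Unless this happens, the run is the same as on the input $f=\psi_j$, $u=0$, whose error is $a$. Soundness gives $\Pr(\mathcal B\ge a)\ge4/5$. For a deterministic certifier, let $f$ be the sum of the bumps in all unqueried cells, of which there are at least $9N$.

b) Use the same argument with $f=0$ and $u(t)=H\int_0^t\psi_j$, and let $H\to\infty$.

c) Take $K=\lceil(40A+50)^2\rceil N$ and $f=\sum_j\xi_j\psi_j$, with independent signs $\xi_j$. Let the signs have mean $0$ under $P_0$ and mean $\theta=1/(10\sqrt N)$ under $P_1$.

A query reveals at most one sign, and the relative entropy per sign is at most $\theta^2$. By the chain rule and Pinsker's inequality, the two laws of $\mathcal B$ are within $1/10$ in total variation.

Under $P_1$, Chebyshev's inequality gives, with probability at least $15/16$,
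$$u^*(1)\ge a(K\theta-4\sqrt K)\ge(4A+1)a\sqrt K.$$
By soundness, $P_0\big(\mathcal B\ge(4A+1)a\sqrt K\big)\ge4/5-1/16$.

Under $P_0$, Kolmogorov's maximal inequality gives $\|u^*\|_\infty\le4a\sqrt K$ with probability at least $15/16$. So $\mathcal B\ge A\|u^*\|_\infty+a\sqrt K$ with probability greater than $1/2$. Some fixed $f$ attains this probability, and $a\sqrt K=c_AN^{-(r+1/2)}$. ∎

Certifying a network with residual $\varepsilon$ to accuracy $O(\varepsilon)$ thus costs $\Theta(\varepsilon^{-1/(r+1)})$ queries, for $r>0$. By part c), if only the *error* is $O(\varepsilon)$, the cost rises to $\Omega(\varepsilon^{-1/(r+1/2)})$, as for solving.

### 4.3 Differential Equations in Any Dimension

Let $Z$ be a standard Gaussian vector in $\mathbb R^d$, and write $\|\cdot\|_p$ for the $L^p$ norm of a random vector. For $w:\mathbb R^d\to\mathbb R^n$, let $J^mw=(w,Dw,\dots,D^mw)$ and define
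$$|D^jw(x)|_\gamma=\big\|D^jw(x)[Z^j]\big\|_2,\qquad |J^mw(x)|_\gamma=\max_{j\le m}|D^jw(x)|_\gamma,$$
where $[Z^j]$ stands for $[Z,\dots,Z]$.

This norm dominates the Hilbert–Schmidt norm, because the top Hermite component of $D^jw[Z^j]$ has norm $\sqrt{j!}\,\|D^jw\|_{HS}$. It also controls the Laplacian without a factor of $d$:
$$|D^2w|_\gamma^2=|\Delta w|^2+2\|D^2w\|_{HS}^2.\tag{2}$$

Fix a non-integer $\alpha>0$, let $k=\lfloor\alpha\rfloor$, and put
$$\|w\|_{C^\alpha_\gamma}=\max\Big\{\sup_x|J^kw(x)|_\gamma,\ \sup_{x\ne y}\frac{\|D^kw(x)-D^kw(y)\|_{HS}}{|x-y|^{\alpha-k}}\Big\}.$$

Let $P_x^kw(y)=\sum_{j\le k}D^jw(x)[y^j]/j!$ be the Taylor polynomial at $x$. For an integer $L\ge1$, let $S=2^{-U}$, where $U$ is uniform on $[0,L]$ and independent of $Z$. The statistic we sample is
$$W(x,Z,S)=\max\Big\{\max_{j\le k}\big|D^ju(x)[Z^j]\big|,\ \frac{|u(x+SZ)-P_x^ku(SZ)|}{S^\alpha}\Big\}.$$
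It requires derivatives along one line at one point, and one further value of the network.

**Proposition 3 (dimension-free extension).** There are constants $\kappa\in(0,1/8]$ and $C_0\ge1$, depending only on $\alpha$, with the following property. Let $u\in C^k(\mathbb R^d;\mathbb R^n)$, let $M>0$, and put
$$G=\big\{x:\ \Pr\big(W(x,Z,S)>M\big)\le\kappa/L\big\}.$$
Then there is a smooth $v:\mathbb R^d\to\mathbb R^n$ with $\|v\|_{C^\alpha_\gamma}\le C_0M$ and
$$|D^j(u-v)(x)|_\gamma\le C_0M\,2^{-L(\alpha-j)}\qquad(x\in G,\ 0\le j\le k).$$
Every period of $u$ is a period of $v$.

The proof is in Appendices A and B. It builds $v$ from corrections at decreasing scales, clipping each correction before smoothing it. Clipping makes $v$ regular whatever $u$ is, and an induction shows that it loses almost nothing near points of $G$. The certifier never computes $v$.

**The equation.** Let $\mu$ be any Borel probability measure on $\mathbb R^d$ from which we can sample. Let
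$$Rw(x)=\mathcal F(x,J^mw(x)),$$
with $\mathcal F$ Borel. Initial and boundary conditions are included by giving their sets positive mass and defining $\mathcal F$ accordingly there. For $b\ge1$, assume that $\Lambda(b)<\infty$ bounds both $|\mathcal F(x,\cdot)|$ and its Lipschitz constant on $\{|J|_\gamma\le b\}$, uniformly in $x$. This assumption concerns only the equation.

**The algorithm.** Fix $p\in[1,\infty)$ and a non-integer $\alpha>m$. Draw $N$ independent copies $W_i$ of $W(x,Z,S)$, with $x\sim\mu$ independent of $(Z,S)$. Draw $N$ further independent points $x_i\sim\mu$. Compute
$$M=\max\{1,W_1,\dots,W_N\},\qquad \hat\varepsilon=\Big(\frac1N\sum_{i=1}^N|Ru(x_i)|^p\Big)^{1/p}.$$
For $p=2$, $\hat\varepsilon^{\,2}$ is the usual validation loss. Finally, put
$$b=2C_0M,\qquad \rho=\frac{L\ln(2/\delta)}{\kappa N},\qquad \eta=b\,2^{-L(\alpha-m)},$$
$$\mathcal E=2\hat\varepsilon+2\Lambda(b)\big(\eta+\rho^{1/p}\big).$$
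Taking $L$ to be a suitable multiple of $\log N$ makes $\eta/b$ smaller than any prescribed power of $1/N$.

**Proposition 4 (black-box certificate).** Let $u\in C^k(\mathbb R^d;\mathbb R^n)$ be arbitrary. With probability at least $1-\delta$, there are a smooth function $v$ and a set $G$ with $\mu(G^c)\le\rho$ such that
$$\|v\|_{C^\alpha_\gamma}\le b,\qquad |J^m(u-v)|_\gamma\le\eta\ \text{ on }G,\qquad \|Rv\|_{L^p(\mu)}\le\mathcal E.$$

In particular, suppose that for each $b$, all smooth $w$ with $\|w\|_{C^\alpha_\gamma}\le b$ satisfy a stability estimate
$$\|w-u^*\|_{L^p(\mu)}\le\omega\big(b,\|Rw\|_{L^p(\mu)}\big),$$
with $\omega$ nondecreasing in its second argument. Then, on the same event,
$$\|(u-u^*)\mathbf 1_G\|_{L^p(\mu)}\le\eta+\omega(b,\mathcal E).$$

**Proof.** By Lemma 1, with probability at least $1-\delta/2$ we have $\Pr(W>M\mid M)\le\ln(2/\delta)/N$. Take $G$ and $v$ from Proposition 3. Markov's inequality gives $\mu(G^c)\le\rho$.

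On $G$, the jets $J^mu$ and $J^mv$ have norm at most $b$ and differ by at most $\eta$. Hence
$$|Rv|\le|Ru|+\Lambda(b)\eta\qquad\text{on }G.$$

Condition on $M$, which fixes $v$ and $G$. Put $H=\|Rv\|_{L^\infty(\mu)}\le\Lambda(b)$ and $Y=|Rv|^p\mathbf 1_G$. Let $\bar Y$ be the average of $Y$ over the points $x_i$. The preceding display gives $\bar Y^{1/p}\le\hat\varepsilon+\Lambda(b)\eta$.

Either $\mathbb EY\le H^p\rho$, or the multiplicative Chernoff bound gives
$$\Pr\big(\bar Y<\tfrac12\mathbb EY\big)\le\exp\Big(-\frac{N\,\mathbb EY}{8H^p}\Big)\le e^{-N\rho/8}\le\frac\delta2 .$$
So, except with probability $\delta/2$, we have $(\mathbb EY)^{1/p}\le2\bar Y^{1/p}+H\rho^{1/p}$. Adding the contribution of $G^c$ yields
$$\|Rv\|_{L^p(\mu)}\le2\hat\varepsilon+2\Lambda(b)\eta+2H\rho^{1/p}\le\mathcal E.$$
The last assertion follows by applying the stability estimate to $v$. ∎

An exceptional set is unavoidable, since a narrow bump in $u$ escapes any finite sample. However, every atom of $\mu$ with mass greater than $\rho$ lies in $G$, so prescribed points can be certified. Also, the stability constant may depend on derivatives of the approximation, as is common for nonlinear equations. Only the sampled number $b$ enters.

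### 4.4 Semilinear Parabolic Equations

Consider
$$\partial_tu+\tfrac12\Delta_xu+F(t,x,u,\nabla_xu)=0,\qquad u(1,x)=g(x),\qquad x\in\mathbb R^d.$$
Assume that $|g|\le1$, that $|F(t,x,0,0)|\le1$, and that $F$ has Lipschitz constants $\ell_0$ and $\ell_1$ in its last two arguments. Let $u^*$ be a bounded continuous solution on $[0,1]\times\mathbb R^d$ that is classical for $t<1$.

Let $X_t$ be Brownian motion started at $x_0$. Take $\mu$ to be the equal mixture of:

- the point mass at $(0,x_0)$, where the residual is defined to be zero;
- the law of $(t,X_t)$ with $t$ uniform on $(0,1)$, carrying the PDE residual;
- the law of $(1,X_1)$, carrying the residual $u-g$.

Run the algorithm on $\mathbb R^{1+d}$ with $\alpha=5/2$ and $L=\lceil4\log_2N\rceil$. For $p>1$, put $\Gamma_p=\exp\big(\ell_0+\ell_1^2/(2p-2)\big)$. If $\ell_1=0$, we also allow $p=1$, with $\Gamma_1=e^{\ell_0}$.

**Proposition 5.** Suppose $\rho<1/3$. For every $C^2$ network, with probability at least $1-\delta$,
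$$|u(0,x_0)-u^*(0,x_0)|\le\eta+3\Gamma_p\mathcal E\le6\Gamma_p\hat\varepsilon+C\Big[M\Big(\frac{\ln N\,\ln(2/\delta)}{N}\Big)^{1/p}+\frac{M^2}{N^2}\Big].$$
The constant $C$ depends only on $p$, $\ell_0$ and $\ell_1$.

**Proof.** Eq. 2 gives $|\Delta_xw|\le2|D^2w|_\gamma$, so we may take $\Lambda(b)=(3+\ell_0+\ell_1)b$.

Let $v$ be given by Proposition 4, and put $z=v-u^*$. Then
$$\partial_tz+\tfrac12\Delta_xz+cz+a\cdot\nabla_xz=Rv,$$
with measurable coefficients satisfying $|c|\le\ell_0$ and $|a|\le\ell_1$.

Let $\mathcal D$ be the Girsanov density that gives $X$ the drift $a$. For the exponent $p'$ conjugate to $p$, it satisfies $e^{\ell_0}\|\mathcal D\|_{p'}\le\Gamma_p$. Under the new measure, Itô's formula shows that
$$e^{\int_0^tc}\,z(t,X_t)-\int_0^te^{\int_0^sc}\,Rv(s,X_s)\,ds$$
is a local martingale. It is bounded, and so is a martingale. By Hölder's inequality,
$$|z(0,x_0)|\le e^{\ell_0}\,\mathbb E\Big[\mathcal D\Big(|z(1,X_1)|+\int_0^1|Rv(s,X_s)|\,ds\Big)\Big]\le3\Gamma_p\|Rv\|_{L^p(\mu)}.$$
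Finally, $(0,x_0)\in G$ because $\rho<1/3$, and $\eta\le b/N^2$. ∎

For $p=1$, the additive rate $1/N$ is optimal up to logarithms. Indeed, the proof of Proposition 2a applies with $r=0$, $F=f(t)$ and $g=0$.

### 4.5 The Schrödinger Equation

Consider $i\partial_tu+\Delta_xu=0$, $u(0,\cdot)=g$, on the torus $(\mathbb R/2\pi\mathbb Z)^d$. Let $\mathcal G_d$ be the class of trigonometric polynomials $g$ with frequencies in $\{-1,0,1\}^d$ whose solutions satisfy $|u^*|\le1$ everywhere. By Bernstein's inequality, the partial derivatives of $u^*$ of order at most $3$ are bounded by $d^3$.

**Proposition 6.**

a) Suppose a randomized solver receives a uniformly random point $x$ and evaluates $g$ at no more than $2^{d-1}$ points. Then, for some $g\in\mathcal G_d$, it misses $u^*(\pi/2,x)$ by at least $1/(12d)$ with probability at least $1/2$.

b) For $\varepsilon,\delta\in(0,1/2)$, there is a certifier that makes $d^{12}\varepsilon^{-2}\,\mathrm{polylog}(d/(\varepsilon\delta))$ queries and has the following two properties for all $g\in\mathcal G_d$.

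- For every $C^2$ network that is periodic in $x$, with probability at least $1-\delta$, the bound $|u-u^*|(\pi/2,x)\le\mathcal B$ holds on at least 90% of the torus.
- If the PDE and initial residuals are at most $\varepsilon$, and the partial derivatives of $u$ of order at most $3$ are bounded by $2d^3$, then $\mathcal B\le41\varepsilon$ with probability at least $1-\delta$.

**Proof.** a) Define the $2^d\times2^d$ matrix
$$\mathsf U(t,x)=\bigotimes_{j=1}^d\frac12\begin{pmatrix}1&e^{-ix_j-it}\\ e^{ix_j-it}&1\end{pmatrix}.$$
Its entries are $2^{-d}e^{i(a-a')\cdot x-i|a-a'|^2t}$ for $a,a'\in\{0,1\}^d$, and each solves the equation. Put $h=\sum_{a,a'}\xi_{aa'}\mathsf U_{aa'}$, where the $\xi_{aa'}$ are independent standard complex Gaussians. Every value of $h$ is a standard complex Gaussian.

We first bound $h$. Bernstein's inequality gives $|\partial_{x_j}h|\le\sup|h|$ and $|\partial_th|\le d\sup|h|$. So $\sup|h|$ is at most twice the maximum of $|h|$ on a uniform grid with $13d$ points in each of the $d+1$ variables. Therefore
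$$\Pr(\sup|h|>6d)\le(13d)^{d+1}e^{-9d^2}<0.03.$$

At $t=0$, every tensor factor has rank one. Hence every matrix in the span of $N$ query matrices $\mathsf U(0,y_1),\dots,\mathsf U(0,y_N)$ has rank at most $N$.

At $t=\pi/2$, every factor is $2^{-1/2}$ times a unitary matrix. All singular values of $\mathsf U(\pi/2,x)$ therefore equal $2^{-d/2}$. By the Eckart–Young theorem, its squared Frobenius distance from that span is at least $1-N2^{-d}\ge1/2$.

Run the solver on $g=h(0,\cdot)/(6d)$, allowing it at most $2^{d-1}$ queries. Fix $x$ and the solver's random choices, and condition successively on the answers. Each query point is determined by the earlier answers. So $h(\pi/2,x)$ is conditionally a complex Gaussian whose variance is the squared distance above.

This variable lies outside any given disk of radius $1/2$ with probability at least $e^{-1/2}>0.6$. Thus, with probability greater than $1/2$, we have both $g\in\mathcal G_d$ and an error of at least $1/(12d)$. Averaging gives a fixed $g\in\mathcal G_d$ as claimed.

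b) Let $\mu$ be the equal mixture of the uniform measures, over one spatial period, on $\{t=0\}$, $\{0<t<\pi/2\}$ and $\{t=\pi/2\}$. The residuals on these sets are $u-g$, $i\partial_tu+\Delta_xu$ and $0$. Use $p=2$, $\alpha=5/2$, $L=\lceil4\log_2N\rceil$ and $\Lambda(b)=3b$.

The function $v$ of Proposition 4 is periodic in $x$. The flow is unitary, so Duhamel's formula gives, in the normalized $L^2$ norm of the torus,
$$\|(v-u^*)(\pi/2,\cdot)\|_{L^2}\le\sqrt{3(1+\pi^2/4)}\,\|Rv\|_{L^2(\mu)}\le4\mathcal E.$$
Return $\mathcal B=\eta+20\mathcal E$. By Chebyshev's inequality, the error exceeds $\mathcal B$ on a fraction at most $1/25+3\rho$ of the torus. This is at most $1/10$ once $\rho\le1/50$.

Under the additional hypotheses, $\hat\varepsilon\le\varepsilon$ and $W\le2d^3(1+\sum_j|Z_j|)^3$. A Gaussian tail bound gives $M\le Cd^6\ln^{3/2}(4Nd/\delta)$ with probability at least $1-\delta$. The stated number of samples then makes $\mathcal B\le40\varepsilon+\varepsilon$. ∎

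Taking $\varepsilon=1/(500d)$, polynomially many queries certify an accuracy that no solver reaches with $2^{d-1}$ queries.

## 5 Examples

### 5.1 A Hidden Jump

Take the test equation $u'+3u=f$ from [1], with smooth forcing, on $[0,1]$. Consider the manufactured approximation
$$u(t)=u^*(t)+\tfrac12e^{-3t}\big[\tanh(w(t-\tfrac13))+\tanh(w/3)\big],\qquad w=10^9.$$
Its maximum error is about $e^{-1}$. Its residual is $\tfrac w2e^{-3t}\operatorname{sech}^2(w(t-\tfrac13))$, which is below $10^{-77}$ when $|t-\tfrac13|>10^{-7}$. With probability above $0.999$, a sample of $1024$ uniform points sees only such values.

Now apply Eq. 1 with $N=1024$ and $\Gamma=1$. The interval containing $1/3$ gives $V_0\approx e^{-1}N$. Thus $\mathcal B\ge2V_0/N\approx2e^{-1}$, and the bound covers the true error.

### 5.2 The Size of the Statistic $M$

The statistic $M$ depends only on the function that the network computes. Suppose this function has some representation
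$$u(x)=\int\tanh(w\cdot x+c)\,d\nu(w,c),\qquad K=\int(1+|w|)^{k+1}\,d|\nu|<\infty.$$
The certifier need not know the representation.

Taylor's theorem gives $W\le C\int(1+|w\cdot Z|)^{k+1}d|\nu|$. Minkowski's inequality then gives $\|W\|_s\le CKs^{(k+1)/2}$ for $s\ge1$. Markov's inequality with $s=\ln(eN/\delta)$ shows that, with probability at least $1-\delta$,
$$M\le1+CK\ln^{(k+1)/2}(eN/\delta).$$
Here $C$ depends only on $k$. For such functions, the dimension enters Proposition 5 only through $K$ and the loss.

## 6 Conclusion

An error bound for a PINN can be rigorous, computable from finitely many evaluations, and independent of the architecture. Residual samples alone do not suffice, but comparisons of the network with itself across scales do. The resulting certificates need fewer queries than solving, by a sharp power for ODE systems and by an exponential factor for the Schrödinger equation.

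The results count queries rather than arithmetic operations. In particular, accurate networks for the hard instances of Proposition 6 may be very large. The bound in Eq. 1 is explicit and directly usable. The constants of Proposition 3 are computable, but our proof makes them far too large for practical use. No numerical experiments are reported.

## 7 Future Work

The main practical question is whether Proposition 3 holds with moderate constants at the orders needed for second-order equations. It would also be useful to remove the logarithmic factors in Section 4.3, and to allow rounding errors in the queries. Finally, Proposition 1 returns a small bound as soon as the residual is small, whereas the PDE certificate also needs a moderate value of $M$. We do not know for which PDEs a small residual suffices at the same cost.

## Appendix A. A Dimension-Free Smoothing Operator

Let $\gamma$ be the standard Gaussian measure, and let $\Pi_h$ be the orthogonal projection of $L^2(\gamma)$ onto Hermite degree $h$. We use two standard facts [20].

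- **Mehler's formula.** For $w\in L^2(\gamma)$ and $|\sigma|<1$, we have $\mathbb E\,w(\sigma z+\sqrt{1-\sigma^2}Z)=\sum_h\sigma^h\Pi_hw(z)$ in $L^2(\gamma)$.
- **Hypercontractivity.** Every polynomial $Q$ of degree at most $q$ satisfies $\|Q(Z)\|_4\le3^{q/2}\|Q(Z)\|_2$. The vector-valued case follows by applying Minkowski's inequality to the sum of the squared components.

Put $q=\lceil3\alpha\rceil$. Fix a smooth function $\phi$, compactly supported in $(1/4,1)$, with $\int\phi=1$ and $\int\tau^j\phi(\tau)\,d\tau=0$ for $1\le j\le q$. Define
$$K_sw(x)=\int\phi(\tau)\,\mathbb E\,w(x+s\sqrt\tau Z)\,d\tau.$$
Let $\Sigma=2^{-U'}$, where $U'$ is uniform on $[0,1]$ and independent of $Z$. In both appendices, $C$ denotes constants that depend only on $\alpha$.

**Lemma 2.** Let $w$ be continuous and of polynomial growth. Then $K_sw$ is smooth, and the following hold.

a) If $w$ is a polynomial of degree at most $q$, then $K_sw=w$.

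b) For $j\le q+1$, we have $|D^jK_sw(x)|_\gamma\le Cs^{-j}\|w(x+s\Sigma Z)\|_2$.

c) For $0\le t\le s/4$, we have $\|K_sw(x+tZ)-P_x^qK_sw(tZ)\|_2\le C(t/s)^{q+1}\sup|w|$.

**Proof.** Smoothness follows from that of the Gaussian kernel. If $w$ is a polynomial of degree at most $q$, then $\mathbb Ew(x+s\sqrt\tau Z)$ is a polynomial in $\tau$ of degree at most $q$ with constant term $w(x)$. This proves a).

For b) and c), translate and rescale so that $x=0$ and $s=1$. Put $w_\tau(z)=w(\sqrt\tau z)$, and let $\Theta(t)\in L^2(\gamma)$ be the function $z\mapsto K_1w(tz)$. Shifting the variable of integration by $t^2$ and applying Mehler's formula gives, for $|t|\le1/4$,
$$\Theta(t)=\int\sum_{h\ge0}\phi(\tau-t^2)\Big(\frac t{\sqrt\tau}\Big)^h\,\Pi_hw_\tau\,d\tau .$$

On the support of the integrand, $\tau\ge1/4$ and $|t|/\sqrt\tau\le1/2$. So each fixed $t$-derivative of the scalar multiplier is bounded uniformly in $h$, $t$ and $\tau$. Since the projections $\Pi_h$ are orthogonal, $\Theta$ is smooth as a map into $L^2(\gamma)$, and
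$$\|\Theta^{(j)}(t)\|_{L^2(\gamma)}\le C\int_{1/4+t^2}^{1+t^2}\|w_\tau\|_{L^2(\gamma)}\,d\tau\qquad(j\le q+1).\tag{3}$$

These derivatives agree almost everywhere with the pointwise ones. In particular, $\Theta^{(j)}(0)(z)=D^jK_1w(0)[z^j]$. The density of $\Sigma^2$ is at least $1/\ln4$ on $[1/4,1]$, so Eq. 3 at $t=0$ and the Cauchy–Schwarz inequality give b). Taylor's theorem for $\Theta$, with Eq. 3 for $j=q+1$, gives c). ∎

## Appendix B. Proof of Proposition 3

**Construction.** Let $\lambda\le1/4$ be a power of $1/2$. We choose $\lambda$ and positive numbers $A,\theta,\kappa$ below, in terms of $\alpha$ only. The constants $C$ do not depend on these four parameters.

Put $s_i=\lambda^i$ and $a_i=AMs_i^\alpha$. Let $i_*$ be the least index with $s_{i_*}\le2^{-L}$. Let $\operatorname{clip}_a$ be the nearest-point projection of $\mathbb R^n$ onto the ball of radius $a$ about the origin. Define
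$$v_0=0,\qquad w_i=\operatorname{clip}_{a_i}(u-v_i),\qquad v_{i+1}=v_i+K_{s_i}w_i,\qquad v=v_{i_*}.$$
The function $v$ is smooth. The construction commutes with translations, so it preserves periods.

**Global bound.** Since $|w_i|\le a_i$, Lemma 2b gives
$$|D^jK_{s_i}w_i|_\gamma\le CAMs_i^{\alpha-j}\qquad(j\le k+1)$$
everywhere. Summing over $i$ bounds $|J^kv|_\gamma$ by $CAM$. Moreover, since $0<\alpha-k<1$,
$$\|D^kv(x)-D^kv(y)\|_{HS}\le CAM\sum_i\min\big\{s_i^{\alpha-k},\,|x-y|s_i^{\alpha-k-1}\big\}\le CAM|x-y|^{\alpha-k}.$$
Hence $\|v\|_{C^\alpha_\gamma}\le CAM$.

**Approximation on $G$.** Fix $x\in G$. For a polynomial $Q$ with homogeneous parts $Q^{(j)}$, put
$$[Q]_s=\sum_js^j\|Q^{(j)}(Z)\|_2 .$$
Let $Q_i=P_x^ku-P_x^qv_i$. We prove by induction that
$$[Q_i]_{s_i}\le\theta a_i\qquad(0\le i\le i_*).\tag{4}$$

Assume Eq. 4 for some $i<i_*$, and put $y=s_i\Sigma Z$. Write
$$(u-v_i)(x+y)=Q_i(y)+E_1-E_2,$$
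where
$$E_1=u(x+y)-P_x^ku(y),\qquad E_2=v_i(x+y)-P_x^qv_i(y).$$
The map $\operatorname{clip}_a$ is $1$-Lipschitz, its range has diameter $2a$, and $|\operatorname{clip}_a(z)-z|\le|z|^2/a$. Therefore
$$|w_i(x+y)-Q_i(y)|\le\min\{|E_1|,2a_i\}+|E_2|+|Q_i(y)|^2/a_i.\tag{5}$$
We bound the three terms in $L^2$.

*First term.* We have $s_i=2^{-h}$ for an integer $0\le h\le L-1$. The event $U\in[h,h+1]$ has probability $1/L$, and conditionally on it $S$ has the law of $s_i\Sigma$. The definition of $G$ thus gives $\Pr(|E_1|>Ms_i^\alpha)\le\kappa$. Hence
$$\|\min\{|E_1|,2a_i\}\|_2\le a_i\big(A^{-1}+2\sqrt\kappa\big).$$

*Second term.* Condition on $\Sigma$ and apply Lemma 2c to each earlier correction. This is allowed because $s_i\Sigma\le s_j/4$ for $j<i$. We obtain
$$\|E_2\|_2\le C\sum_{j<i}a_j(s_i/s_j)^{q+1}\le Ca_i\lambda^{q+1-\alpha}.$$

*Third term.* Hypercontractivity, the bound $\Sigma\le1$ and Eq. 4 give
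$$\|Q_i(y)\|_4^2/a_i\le3^q[Q_i]_{s_i}^2/a_i\le3^q\theta^2a_i.$$

By Lemma 2a,
$$Q_{i+1}=P_x^qK_{s_i}\big(Q_i(\cdot-x)-w_i\big).$$
Lemma 2b and Eq. 5 now yield
$$[Q_{i+1}]_{s_{i+1}}\le[Q_{i+1}]_{s_i}\le C_1a_i\big(A^{-1}+\sqrt\kappa+\lambda^{q+1-\alpha}+\theta^2\big),\tag{6}$$
where $C_1\ge3^q$ depends only on $\alpha$.

**Choice of parameters.** Choose $\lambda\le(4C_1)^{-2}$, and then
$$\theta=\frac{\lambda^\alpha}{4C_1},\qquad A=\theta^{-2},\qquad\kappa=\theta^4.$$
Since $q\ge3\alpha$, we have $\lambda^{q+1-\alpha}\le\lambda^{2\alpha+1}\le\theta^2$. The right side of Eq. 6 is therefore at most
$$4C_1\theta^2a_i=\theta\lambda^\alpha a_i=\theta a_{i+1}.$$
This completes the induction step.

**Base case.** For $j\le k$, put $Y=D^ju(x)[Z^j]$. The definition of $G$ gives $\Pr(|Y|>M)\le\kappa$. By Hölder's inequality and hypercontractivity,
$$\|Y\|_2\le M+\kappa^{1/4}\|Y\|_4\le M+\theta\,3^{q/2}\|Y\|_2\le M+\tfrac12\|Y\|_2.$$
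Hence $\|Y\|_2\le2M$. Since $\theta\le1/12$, it follows that
$$[Q_0]_1\le2M\sum_{j\le k}\frac1{j!}\le6M\le M/\theta=\theta a_0.$$

**Conclusion.** Eq. 4 at $i=i_*$ gives, for $j\le k$,
$$|D^j(u-v)(x)|_\gamma\le j!\,\theta AM\,s_{i_*}^{\alpha-j}\le k!\,\theta AM\,2^{-L(\alpha-j)}.$$
Together with the global bound, this proves Proposition 3, with $C_0$ and $\kappa\le1/8$ depending only on $\alpha$. ∎
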